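# THE PRICE OF TRANSITIVITY IN LINEAR BANDITS UNDER LEXICOGRAPHIC ORDERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a lexicographic linear bandit with changing arm sets can be solved by an index algorithm, which ranks all arms before it sees which ones are available. OFUL, Thompson sampling and their scalarizations have this form, whereas the known lexicographic filters make intransitive choices. The answer depends on the metric. For the priority-based regret with $m$ objectives and at most $K$ arms per round, the minimax rate of index algorithms is $\widetilde\Theta(T^{1-1/\kappa})$, where $\kappa=2+\min\{K,3\}(1-2^{1-m})$. With three arms, this rate is $T^{5/7}$ for two objectives and tends to $T^{4/5}$ as $m$ grows, although a filter attains $T^{2/3}$ for every $m$. Deterministic indices facing adaptive arm sets have rate $\widetilde\Theta(T^{1-1/(2m)})$. For the general regret, in contrast, a deterministic index matches the $\widetilde O(d\sqrt T)$ guarantee of the filters.

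## 1 INTRODUCTION

Many sequential decision systems work by scoring. They assign an index to every item and serve the available item whose index is highest. With one objective, this design is minimax optimal for linear bandits up to logarithmic factors (Dani et al., 2008; Abbasi-Yadkori et al., 2011). We study what it costs when there are several objectives with strict priorities.

Our setting is the multiobjective stochastic linear bandit (MOSLB) model of the manuscript *Multiobjective Stochastic Linear Bandits under Lexicographic Ordering*, cited as [S] (see also Xue et al., 2025). Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and let $m\ge2$. In round $t\in[T]$, the agent receives a compact arm set $\mathcal D_t\subset\mathbb B$, plays $x_t\in\mathcal D_t$, and observes

$$y_t^i=\mu^i(x_t)+\text{noise},\qquad \mu^i(x)=\langle\theta_*^i,x\rangle,\qquad i\in[m].$$

The parameters $\theta^i_*\in\mathbb B$ are unknown, and each noise term is conditionally 1-sub-Gaussian. The arm sets are *oblivious* if they are fixed before the game. They are *adaptive* if $\mathcal D_t$ may depend on earlier rounds, but not on the agent's random draws in round $t$. In neither case does the agent see them in advance.

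Let $x_t^*\in\mathcal D_t$ maximize $\mu=(\mu^1,\dots,\mu^m)$ in lexicographic order, and let $g_t=\mu(x_t^*)-\mu(x_t)$. The priority-based regret (Hüyük & Tekin, 2021) and the general regret are

$$\widehat R^i(T)=\sum_{t=1}^T g_t^i\,\mathbb I(g_t^1=\dots=g_t^{i-1}=0),\qquad R^i(T)=\sum_{t=1}^T g_t^i. \tag{1}$$

We write $\widehat R(T)=\sum_i\widehat R^i(T)=\sum_t r_t$. Here $r_t\in[0,2]$ is the first nonzero entry of $g_t$, or zero if there is none.

Two algorithms are given in [S]. The first, STE$^2$LO, achieves $\widehat R^i(T)=\widetilde O((dKT)^{2/3})$ with $K$ arms per round. The second, MTE$^2$LO, needs a number $\lambda\geq0$ such that

$$\mu^i(x)-\mu^i(x_t^*)\le\lambda\max_{j<i}\big(\mu^j(x_t^*)-\mu^j(x)\big)\quad\text{for all }i\ge2,\ t\in[T],\ x\in\mathcal D_t. \tag{2}$$

It achieves $R^i(T)=\widetilde O(\Lambda_i d\sqrt T)$, where $\Lambda_i=1+\lambda+\dots+\lambda^{i-1}$.

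Both algorithms filter the arms by comparing them with one another, and such choices need not agree with any ranking. Suppose three arms $a,b,c$ have the same small confidence width $w$, and estimated rewards $(0,0)$, $(-1.5w,1/3)$ and $(-3w,2/3)$. Then STE$^2$LO chooses $b$ from $\{a,b\}$, $c$ from $\{b,c\}$, and $a$ from $\{a,c\}$. The lexicographic order itself has no cycles. *Does a good learner of that order need them?*

**Definition 1** *An **index algorithm** selects a total order $\succ_t$ on $\mathbb B$ before seeing $\mathcal D_t$, and then plays the greatest element of $\mathcal D_t$. The order may depend on all earlier arm sets, arms and rewards, and on internal randomness.*

This class contains OFUL, linear Thompson sampling, $\varepsilon$-greedy and softmax sampling. It also contains their combinations with any scalarization, whether linear, nonlinear, random or learned. When the arm set is fixed and known, every algorithm belongs to the class. The question therefore arises from the changing arm sets allowed in [S], and we have not found it in earlier work.

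For the priority-based regret, we determine the optimal exponent of $T$ for every $m,K\ge2$ and every fixed $d\ge m+1$. Table 1 lists the results. Transitivity is free when $m=K=2$, and it costs a power of $T$ for every other fixed pair $(m,K)$. For the general regret, we show that an index matches MTE$^2$LO.

Table 1: Minimax exponent of $T$ for the priority-based regret. The first row is due to Hüyük & Tekin (2021) and [S]. The other rows are proved here.

| Algorithms | Exponent | $m=2$ | $m=3$ | $m=4$ | $m\to\infty$ |
|---|---|---|---|---|---|
| Unrestricted, $K$ bounded | $2/3$ | $2/3$ | $2/3$ | $2/3$ | $2/3$ |
| Index, $K=2$ | $1-1/(4-2^{2-m})$ | $2/3$ | $5/7$ | $11/15$ | $3/4$ |
| Index, $K\ge3$ | $1-1/(5-3\cdot2^{1-m})$ | $5/7$ | $13/17$ | $29/37$ | $4/5$ |
| Deterministic index, adaptive arm sets | $1-1/(2m)$ | $3/4$ | $5/6$ | $7/8$ | $1$ |

## 2 RELATED WORK

This section reviews the earlier results that we use. We write $\|x\|_V=\sqrt{x^\top Vx}$ and $(a)_+=\max\{a,0\}$, and $e_i$ is the $i$-th basis vector.

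### 2.1 STOCHASTIC BANDITS

The standard index algorithms for linear bandits are OFUL (Abbasi-Yadkori et al., 2011) and Thompson sampling (Agrawal & Goyal, 2013). Both rest on the estimator $\hat\theta_t^i=V_t^{-1}\sum_{\tau<t}y_\tau^ix_\tau$, where $V_t=I_d+\sum_{\tau<t}x_\tau x_\tau^\top$. Put

$$\gamma=1+\sqrt{d\ln(1+T)+2\ln(mT)},\qquad \Gamma=2d\gamma^2\ln(1+T)=\widetilde O(d^2).$$

The width and confidence bounds of an arm are

$$w_t(x)=\gamma\|x\|_{V_t^{-1}},\qquad u_t^i(x)=\langle\hat\theta_t^i,x\rangle+w_t(x),\qquad \ell_t^i(x)=\langle\hat\theta_t^i,x\rangle-w_t(x). \tag{3}$$

Let $\mathcal E_t$ be the event that $\ell_t^i\le\mu^i\le u_t^i$ on $\mathbb B$ for all $i$, and let $\mathcal E=\bigcap_{t\le T}\mathcal E_t$. The next lemma combines Theorem 2 and Lemmas 10 and 11 of Abbasi-Yadkori et al. (2011) with a union bound over objectives.

**Lemma 1** *For any algorithm and any adaptive arm sets, $\mathbb P(\mathcal E)\ge1-1/T$. Moreover, $\sum_{t\le T}w_t(x_t)^2\le\Gamma$ always holds.*

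Lattimore & Szepesvári (2017) showed that optimism and Thompson sampling can miss the optimal instance-dependent constant. Our separation concerns every index, and it changes the minimax exponent. Rankings also appear in sleeping bandits (Kleinberg et al., 2010), where the best ranking is the benchmark. For one objective and i.i.d. arm sets, Hanna et al. (2023) obtain nearly optimal regret by choosing among linear rankings.

### 2.2 MULTIOBJECTIVE BANDITS

Tekin & Turgay (2018) studied contextual bandits with two ordered objectives. Hüyük & Tekin (2021) established the rate $T^{2/3}$ for a fixed finite arm set, using the chained confidence intervals of Joseph et al. (2016). STE$^2$LO extends their algorithm to the MOSLB model. It plays an arm of large width whenever one is available. Otherwise, for each objective in turn, it keeps the arms joined to the most optimistic survivor by a chain of overlapping intervals. Its analysis uses only $|\mathcal D_t|\le K$, and it also applies to adaptive arm sets.

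MTE$^2$LO is built on a filter called LOAF, which has the following property [S, Proposition 1]. Suppose that (2) and $\mathcal E_t$ hold. If the input is a subset of $\mathcal D_t$ that contains $x_t^*$ and has widths at most $W$, then the output contains $x_t^*$, and every output arm $x$ satisfies

$$\mu^i(x_t^*)-\mu^i(x)\le4\Lambda_iW,\qquad i\in[m]. \tag{4}$$

The comparison closest to ours is that of Xue et al. (2026), who prove a better upper bound for a filter than for one fixed scalarization in matrix bandits. A comparison of upper bounds leaves open what other indices can do.

It is classical that thresholded comparisons can be intransitive (Luce, 1956; Tversky, 1969), and the example in Section 1 is Tversky's lexicographic semiorder. Hüyük et al. (2022) note the same effect in reward inference. Random rankings are the random utility models of Block & Marschak (1960). Our contribution is to determine what avoiding intransitivity costs a learner.

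## 3 ALGORITHMS

We begin with a plain scalarization, improve it to the optimal randomized index, and then turn to the general regret. All upper bounds hold for adaptive arm sets. We assume $T\ge\Gamma$, since otherwise they exceed the trivial bound $2T$. Ties between indices are broken by the dictionary order on $\mathbb R^d$.

### 3.1 WARM-UP: SILO

The Scalarized Index under Lexicographic Ordering (SILO) ranks the arms by

$$\sum_{i=1}^m\epsilon^{i-1}u_t^i(x),\qquad \epsilon=(\Gamma/T)^{1/(2m)}.$$

Geometric weights are standard (see, e.g., Xue et al., 2026). Here they are tuned to the horizon, so $\lambda$ is not needed.

**Theorem 1** *SILO satisfies $\mathbb E\widehat R(T)\le4m\,\Gamma^{1/(2m)}T^{1-1/(2m)}+2$.*

**Remark:** The exponent tends to one because the last objective has weight $\epsilon^{m-1}$ and is easily outweighed by errors in the first. Theorem 5 shows that no deterministic index does better against adaptive arm sets.

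### 3.2 IMPROVED ALGORITHM: RILO

The Rounded Index under Lexicographic Ordering (RILO) computes $m$ scores, rounds them on a randomly shifted grid, and compares the results lexicographically. Random rounding is a familiar way to make nearby estimates coincide (e.g., Impagliazzo et al., 2022). The new ingredient is that each score gives a small, calibrated weight to the later objectives.

Let $K\in\{2,3,\dots,\infty\}$ bound the size of the arm sets, and set

$$q=\min\{K,3\},\qquad \kappa=2+q(1-2^{1-m}),\qquad n_k=\epsilon^{-(1-2^{1-k})}\quad(k\in[m]).$$

For every $\epsilon\in(0,1]$, these numbers satisfy

$$1=n_1\le\dots\le n_m,\qquad n_{k+1}^2=n_k/\epsilon,\qquad n_m^q=\epsilon^{2-\kappa}. \tag{5}$$

The $k$-th score of a vector $v\in\mathbb R^m$ is

$$s^k(v)=v^k+\sum_{j>k}v^j/n_j^2.$$

---

**Algorithm 1** Rounded Index under Lexicographic Ordering (RILO)

**Input:** $T$ and $K$. Set $\epsilon=(\Gamma/T)^{1/\kappa}$ and $\Delta=8m^2\epsilon$. In each round $t$:

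1. Draw $U_t$ uniformly from $[0,1)$, and let $Q_t(\sigma)=\lfloor\sigma/\Delta+U_t\rfloor$.
2. If $K\ge3$, set $I_t(x)=\big(Q_t(s^1(u_t(x))),\dots,Q_t(s^m(u_t(x)))\big)$.
3. If $K=2$, set $I_t(x)=\big(\mathbb I(w_t(x)>\epsilon),\,Q_t(s^1(\ell_t(x))),\dots,Q_t(s^m(\ell_t(x)))\big)$.
4. Receive $\mathcal D_t$, and play the arm whose index $I_t$ is lexicographically largest.
5. Observe the rewards and update (3).

---

The entries in line 2 are upper semicontinuous in $x$, so the maximum exists on compact arm sets.

The following heuristic explains the rate for $m=2$ and $K\ge3$, where the first score is $u^1+\epsilon u^2$. Consider an arm of width $w$ that is tied with $x_t^*$ in the first objective. It can win on the first score only if its second gap is $O(w/\epsilon)$. In addition, a grid line must fall in an interval of length $O(w)$, which has probability $O(w/\epsilon)$. Widths below $\epsilon^{3/2}$ thus cost $O(\epsilon)$ per round. An arm of larger width is played about $w^{-2}$ times, at total cost $O(\epsilon^{-5/2})$. Balancing this against $\epsilon T$ gives $T^{5/7}$.

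**Theorem 2** *If $|\mathcal D_t|\le K$ for all $t$, then RILO satisfies*

$$\mathbb E\widehat R(T)\le11m^2\,\Gamma^{1/\kappa}\,T^{1-1/\kappa}+2.$$

**Remark:** The exponent is below $4/5$ for every $m$ and all compact arm sets, whereas the bound of STE$^2$LO is vacuous once $K\ge\sqrt T$. For $K=2$, RILO uses *lower* confidence bounds. A costly mistake is then caused by the width of the optimal arm, which is itself played with probability at least $1/2$. A third arm can take those plays away, and this is why the rate changes at $K=3$.

### 3.3 GENERAL REGRET: TILO

The general regret depends on the played arms only through their sum. An index can therefore follow a filter on average without copying its individual choices. The Tracking Index under Lexicographic Ordering (TILO) does so by Blackwell's (1956) approachability argument. Since the index must also explore as much as the filter, we track an uncertainty measure $\psi_t:\mathbb B\to[0,1]$ together with the arm.

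---

**Algorithm 2** Tracking Index under Lexicographic Ordering (TILO)

**Input:** a filter and a rule for $\psi_t$. Set $S_0=0\in\mathbb R^{d+1}$. In each round $t$:

1. Let $\phi_t(x)=(x,\psi_t(x))$, and rank the arms by $\langle S_{t-1},\phi_t(x)\rangle$.
2. Receive $\mathcal D_t$, and play its highest-ranked arm $x_t$.
3. Compute the arm $z_t\in\mathcal D_t$ that the filter selects from the bounds (3) of round $t$.
4. Set $S_t=S_{t-1}+\phi_t(z_t)-\phi_t(x_t)$, observe the rewards, and update (3).

---

We use two configurations.

**(a) Known $\lambda$.** Take $\psi_t(x)=\|x\|_{V_t^{-1}}$ and the staged filter of MTE$^2$LO in the following form. Start from $\mathcal D_t$ and run through $s=1,2,\dots$. If a remaining arm has width above $2^{-s}$, return it. Otherwise apply LOAF with $W=2^{-s}$, and return any survivor if $2^{-s}\le T^{-1/2}$.

**(b) Two objectives, no prior knowledge.** Take $\epsilon=(\Gamma/T)^{1/3}$ and $\psi_t(x)=\min\{1,w_t(x)^2/\epsilon^2\}$. The filter, which is in the spirit of Tekin & Turgay (2018), returns an arm of width above $\epsilon$ if one exists. Otherwise it maximizes $u_t^2$ among the arms with $u_t^1\ge\max_{\mathcal D_t}u_t^1-2\epsilon$.

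**Theorem 3** *With probability at least $1-1/T$, TILO satisfies the following for all $i\in[m]$.*

*(a) If (2) holds, configuration (a) gives $R^i(T)\le33\Lambda_i\sqrt{\Gamma T}$.*

*(b) If $m=2$, configuration (b) gives $R^i(T)\le13\,\Gamma^{1/3}T^{2/3}$.*

**Remark:** Part (a) recovers the bound $\widetilde O(\Lambda_id\sqrt T)$ of MTE$^2$LO. The index has the same form as that of OFUL, namely a linear function plus a multiple of the width.

## 4 LOWER BOUNDS

We now show that Theorems 1 and 2 have the optimal exponents. The hard instances arrange the arms in a cycle. Along each edge, the next arm is better than the previous one under at least one of two nearly identical parameters. Every ranking must get some edge wrong, while a filter can treat each edge separately. With three arms per round, we also ensure that a ranking cannot learn the parameter without making costly mistakes. Both theorems use independent standard Gaussian noise.

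**Theorem 4** *Let $m,K\ge2$, $d\ge m+1$ and $T\ge1$. For every index algorithm, there are parameters and oblivious arm sets of size at most $\min\{K,3\}$ such that*

$$\mathbb E\widehat R(T)\ge\frac{T^{1-1/\kappa}}{128(m+1)^{3/2}}.$$

**Theorem 5** *Let $m\ge2$, $d\ge m+1$ and $T\ge1$. For every deterministic index algorithm, there are parameters and adaptive arm sets of size two such that*

$$\mathbb E\widehat R(T)\ge\frac{T^{1-1/(2m)}}{22\sqrt{m+1}}.$$

**Remark:** STE$^2$LO has regret $\widetilde O(T^{2/3})$ on all of these instances. The results also qualify the statement in [S] that the general regret is the more stringent metric. For $m=2$ and $d=3$, TILO has general regret $\widetilde O(T^{2/3})$ in both objectives on every instance. Yet its priority-based regret is $\Omega(T^{5/7})$ on some oblivious instance. Negative terms in $R^2(T)$ can cancel mistakes that $\widehat R^2(T)$ records.

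## 5 CONCLUSION AND FUTURE WORK

We have determined the optimal exponent of the priority-based regret for index algorithms in the MOSLB model. Except with two objectives and two arms, a learner whose choices come from a ranking cannot reach the rate $T^{2/3}$, even if the ranking is random. For the general regret, a deterministic ranking matches MTE$^2$LO.

Our bounds are tight in $T$ up to logarithmic factors, but they leave polynomial gaps in $d$ and $m$. We also leave open the case $d\le m$, and the optimal dependence of the priority-based regret of index algorithms on a known $\lambda$.

## REFERENCES

[S] *Multiobjective stochastic linear bandits under lexicographic ordering.* Manuscript.

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

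D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 1960.

V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

O. Hanna, L. Yang, and C. Fragouli. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*, 2023.

A. Hüyük and C. Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 2021.

A. Hüyük, W. Zame, and M. van der Schaar. Inferring lexicographically-ordered rewards from preferences. *AAAI*, 2022.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

M. Joseph, M. Kearns, J. Morgenstern, and A. Roth. Fairness in learning: Classic and contextual bandits. *NeurIPS*, 2016.

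R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

R. D. Luce. Semiorders and a theory of utility discrimination. *Econometrica*, 1956.

C. Tekin and E. Turgay. Multi-objective contextual multi-armed bandit with a dominant objective. *IEEE Transactions on Signal Processing*, 2018.

A. Tversky. Intransitivity of preferences. *Psychological Review*, 1969.

B. Xue et al. Multiple trade-offs: An improved approach for lexicographic linear bandits. *AAAI*, 2025.

B. Xue, J. Cheng, H. Jing, H. Li, and S. Qiu. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026.

## A PROOF OF THEOREM 1

On $\mathcal E$ we have $\mu^j\le u_t^j\le\mu^j+2w_t$. Since the index of $x_t$ is at least that of $x_t^*$,

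$$\sum_{j=1}^m\epsilon^{j-1}g_t^j\le2m\,w_t(x_t).$$

Suppose the first nonzero entry of $g_t$ is in position $i$. The terms with $j>i$ sum to at least $-2m\epsilon^i$, so

$$r_t\le2m\epsilon+2m\epsilon^{1-m}w_t(x_t).$$

By Lemma 1 and the Cauchy–Schwarz inequality, $\sum_tw_t(x_t)\le\sqrt{\Gamma T}=\epsilon^mT$. Hence $\widehat R(T)\le4m\epsilon T$ on $\mathcal E$. The complement of $\mathcal E$ adds at most $2$ to the expectation. $\square$

## B PROOF OF THEOREM 2

We need one lemma on the scores and one on the rounding.

**Lemma 2** *Let $g\in[-2,2]^m$ have first nonzero entry $g^i=r>0$. Then*

$$s^i(g)\ge r-2m\epsilon,\qquad s^k(g)\ge\frac r{n_i^2}-\frac{2m\epsilon}{n_i}\quad\text{for all }k<i.$$

**Proof.** The entries before position $i$ vanish. For $j>i$, (5) gives $n_j^2\ge n_i/\epsilon$. The entries after position $i$ therefore contribute at least $-2m\epsilon/n_i\ge-2m\epsilon$. $\square$

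**Lemma 3** *For $\sigma\in\mathbb R$, let $Z_t(\sigma)=\Delta(Q_t(\sigma)+1-U_t)-\sigma$. Then*

$$Q_t(\sigma')\ge Q_t(\sigma)\ \Rightarrow\ \sigma'>\sigma-\Delta,\qquad Q_t(\sigma')>Q_t(\sigma)\ \Rightarrow\ \sigma'\ge\sigma+Z_t(\sigma).$$

*For fixed $\sigma$, the variable $Z_t(\sigma)$ is uniform on $(0,\Delta]$. In particular, $\mathbb E(\xi-Z_t(\sigma))_+\le\xi^2/(2\Delta)$ for all $\xi\ge0$.*

**Proof.** Both implications follow from the definition of the floor. The ratio $Z_t(\sigma)/\Delta$ is one minus the fractional part of $\sigma/\Delta+U_t$, and this fractional part is uniform on $[0,1)$. $\square$

We now treat the two versions of RILO. In both, we use that $s^k$ is linear with coefficients in $[0,1]$.

**The case $K\ge3$.** Fix $t$, and write $w=w_t(x_t)$, $\sigma_k=s^k(\mu(x_t^*))$ and $Z_k=Z_t(\sigma_k)$. The draw $U_t$ is independent of $\mathcal D_t$, so each $Z_k$ is uniform on $(0,\Delta]$. On $\mathcal E$,

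$$s^k(u_t(x_t^*))\ge\sigma_k,\qquad s^k(u_t(x_t))\le\sigma_k-s^k(g_t)+2mw. \tag{6}$$

Suppose $r_t>0$, and let $i$ be its position in $g_t$. Since $I_t(x_t)$ is lexicographically at least $I_t(x_t^*)$, there are two possibilities.

First, the two indices may agree in their first $i-1$ entries. Then $Q_t(s^i(u_t(x_t)))\ge Q_t(\sigma_i)$, so (6) and Lemma 3 give $s^i(g_t)\le\Delta+2mw$. By Lemma 2 and the inequality $w\le\epsilon+w^2/(4\epsilon)$,

$$r_t\le\Delta+4m\epsilon+\frac{mw^2}{2\epsilon}.$$

Second, they may first differ in an entry $k<i$. Then $Q_t(s^k(u_t(x_t)))>Q_t(\sigma_k)$, so $s^k(g_t)\le2mw-Z_k$. By Lemma 2 and the inequality $w\le\epsilon/n_i+n_iw^2/(4\epsilon)$,

$$r_t\le n_i^2\Big(2mw+\frac{2m\epsilon}{n_i}-Z_k\Big)\le\frac{mn_i^3w^2}{2\epsilon}+n_i^2\Big(\frac{4m\epsilon}{n_i}-Z_k\Big)_+.$$

The positions $i$ and $k$ may depend on $U_t$, so we sum over all of their values. On $\mathcal E$, in every case,

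$$r_t\le\Delta+4m\epsilon+\frac{mn_m^3}{2\epsilon}w_t(x_t)^2+\sum_{1\le k<i\le m}n_i^2\Big(\frac{4m\epsilon}{n_i}-Z_k\Big)_+. \tag{7}$$

By Lemma 3, each term of the last sum has expectation at most $(4m\epsilon)^2/(2\Delta)=\epsilon$. By (5), $n_m^3\Gamma/\epsilon=\epsilon^{1-\kappa}\Gamma=\epsilon T$. Summing (7) over $t$ and applying Lemma 1 yields

$$\mathbb E\widehat R(T)\le\Big(8m^2+4m+\frac m2+\frac{m^2}2\Big)\epsilon T+2\le11m^2\epsilon T+2.$$

**The case $K=2$.** Let $\mathbb E_t$ denote expectation given the earlier rounds and $\mathcal D_t$. The event $\mathcal E_t$ is determined by the earlier rounds. We claim that on $\mathcal E_t$,

$$\mathbb E_tr_t\le\Delta+4m\epsilon+\frac{2mn_m^2}{\epsilon}\,\mathbb E_t\big[w_t(x_t)^2\big]. \tag{8}$$

If some available arm has width above $\epsilon$, then so does $x_t$. In that case $r_t\le2w_t(x_t)^2/\epsilon^2$, and (8) follows from $n_m^2\ge n_2^2=1/\epsilon$. The claim is also immediate if only one arm is available.

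Otherwise, write $\mathcal D_t=\{x_t^*,x\}$ and $w_*=w_t(x_t^*)\le\epsilon$. Let $g=\mu(x_t^*)-\mu(x)$. We may assume that $g$ has first nonzero entry $g^i=r>\Delta+4m\epsilon$, since (8) is immediate if it does not. For every $k$,

$$s^k(\ell_t(x))-s^k(\ell_t(x_t^*))\le2mw_*-s^k(g).$$

For $k=i$, Lemma 2 shows that the right side is below $-\Delta$. So $x$ has the strictly smaller $i$-th rounded score, and it is played only if it has a strictly larger rounded score at some $k<i$. By Lemmas 2 and 3, this requires

$$Z_t\big(s^k(\ell_t(x_t^*))\big)\le\xi-r/n_i^2,\qquad\text{where }\xi=2m(w_*+\epsilon/n_i)\le4m\epsilon.$$

Thus $x$ is played with conditional probability at most $m\xi/\Delta\le1/2$, and it is never played unless $r\le n_i^2\xi$. Consequently,

$$\mathbb E_tr_t\le\frac{mn_i^2\xi^2}{\Delta}\le\frac{mn_m^2w_*^2}{\epsilon}+m\epsilon.$$

The arm $x_t^*$ is played with probability at least $1/2$, so $w_*^2\le2\,\mathbb E_t[w_t(x_t)^2]$. This proves (8).

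Finally, (5) gives $n_m^2\Gamma/\epsilon=\epsilon T$. Summing (8) and applying Lemma 1 yields

$$\mathbb E\widehat R(T)\le(8m^2+6m)\epsilon T+2\le11m^2\epsilon T+2.\qquad\square$$

## C PROOF OF THEOREM 3

The next lemma transfers a guarantee from the filter to the index.

**Lemma 4** *Suppose that $A,B\ge0$ and that $\mu^i(x_t^*)-\mu^i(z_t)\le A+B\psi_t(z_t)$ for all $t$. Then TILO satisfies*

$$R^i(T)\le AT+B\sum_{t=1}^T\psi_t(x_t)+(1+B)\sqrt{5T}.$$

**Proof.** The choice of $x_t$ gives $\langle S_{t-1},\phi_t(z_t)-\phi_t(x_t)\rangle\le0$. Also, $\|\phi_t(z_t)-\phi_t(x_t)\|^2\le5$. Hence $\|S_t\|^2\le\|S_{t-1}\|^2+5$, and so $\|S_T\|\le\sqrt{5T}$. The first $d$ coordinates and the last coordinate of $S_T$ give, respectively,

$$\sum_t\big(\mu^i(z_t)-\mu^i(x_t)\big)\le\sqrt{5T},\qquad \sum_t\psi_t(z_t)\le\sum_t\psi_t(x_t)+\sqrt{5T}.$$

Summing the hypothesis over $t$ and applying these two inequalities proves the lemma. $\square$

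We work on $\mathcal E$, and note that $1\le\gamma\le\sqrt\Gamma$.

**Part (a).** There are three ways in which the filter can return $z_t$.

- If $z_t$ is returned for its width at stage $1$, its gap in objective $i$ is at most $2\le4w_t(z_t)$.
- If it is returned for its width at a stage $s\ge2$, it survived LOAF with $W=2^{1-s}<2w_t(z_t)$. By (4), its gap is at most $8\Lambda_iw_t(z_t)$.
- If it is returned as a final survivor, its gap is at most $4\Lambda_i/\sqrt T$.

Lemma 4 thus applies with $A=4\Lambda_i/\sqrt T$ and $B=8\Lambda_i\gamma$. Together with Lemma 1, it gives

$$R^i(T)\le4\Lambda_i\sqrt T+8\Lambda_i\sqrt{\Gamma T}+(1+8\Lambda_i\gamma)\sqrt{5T}\le33\Lambda_i\sqrt{\Gamma T}.$$

**Part (b).** If $z_t$ has width above $\epsilon$, its gaps are at most $2=2\psi_t(z_t)$. Otherwise all widths are at most $\epsilon$. Then $u_t^1(x_t^*)\ge\mu^1(x)\ge u_t^1(x)-2\epsilon$ for every $x\in\mathcal D_t$, so $x_t^*$ passes the test on the first objective. It follows that the two gaps of $z_t$ are at most $4\epsilon$ and $2\epsilon$. Lemma 4 with $A=4\epsilon$ and $B=2$ gives

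$$R^i(T)\le4\epsilon T+2\Gamma/\epsilon^2+3\sqrt{5T}\le13\,\Gamma^{1/3}T^{2/3}.\qquad\square$$

## D PROOFS OF THEOREMS 4 AND 5

### D.1 THE CYCLE

Fix $\epsilon\in(0,1]$ and integers $1=N_1\le\dots\le N_m$. Put $h_1=\epsilon$, $h_k=N_{k-1}/N_k$ for $k\ge2$, and $\eta=\epsilon/(2N_m)$. Define vectors in $\mathbb R^m$ by

$$v_k=h_ke_k-e_{k+1}\quad(k<m),\qquad v_m=h_me_m-2\eta e_1.$$

They satisfy $\sum_kN_kv_k=0$. The next lemma is an elementary case of the Steinitz rearrangement principle.

**Lemma 5** *There is a closed walk $p_0,p_1,\dots,p_N=p_0$ in $[-1,1]^m$ that consists of exactly $N_k$ steps $v_k$ for each $k\in[m]$.*

**Proof.** Assign the times $1/N_k,2/N_k,\dots,1$ to the copies of $v_k$. Start at the origin and take all steps in order of time, breaking ties arbitrarily. After a step with time $\tau$, the number of copies of $v_k$ used is $N_k\tau-f_k$ for some $f_k\in[0,1]$. The position is therefore $-\sum_kf_kv_k$. In each coordinate, exactly two of the $v_k$ are nonzero, and these two entries have opposite signs and magnitude at most one. $\square$

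We say that step $j$ has *type* $k$ if $p_j-p_{j-1}=v_k$. It suffices to take $d=m+1$. Define the arms

$$a_j=\frac{(p_j,\,0)}{\sqrt{m+1}}\quad(0\le j\le N),\qquad b_j=\frac{\big(\tfrac12(p_{j-1}+p_j),\,1\big)}{\sqrt{m+1}}\quad(j\text{ of type }m).$$

We call the arms $b_j$ *probes*. Define two instances, denoted $+$ and $-$, by

$$\theta_*^1=\tfrac12(e_1\pm\eta e_{m+1}),\qquad \theta_*^i=\tfrac12e_i\quad(2\le i\le m).$$

All arms and parameters lie in $\mathbb B$. With $c=1/(2\sqrt{m+1})$, the expected rewards are

$$\mu(a_j)=cp_j,\qquad \mu(b_j)=\tfrac c2(p_{j-1}+p_j)\pm c\eta e_1.$$

For $q\in\{2,3\}$ we use $m+1$ classes of arm sets, with one set for each step $j$ of the indicated type. Each set has a designated *bad arm*.

| Class | Type of $j$ | Arm set | Bad arm | Regret of the bad arm |
|---|---|---|---|---|
| $k<m$ | $k$ | $\{a_{j-1},a_j\}$ | $a_{j-1}$ | $ch_k$ in both instances |
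| $m$ | $m$ | $\{a_{j-1},b_j\}$ if $q=2$; $\{a_{j-1},b_j,a_j\}$ if $q=3$ | $a_{j-1}$ | $ch_m/2$ in instance $+$ |
| $m+1$ | $m$ | $\{b_j,a_j\}$ | $b_j$ | $ch_m/2$ in instance $-$ |

The first row holds because the first nonzero entry of $v_k$ is $h_k$. For the second row, instance $+$ has $\mu(b_j)-\mu(a_{j-1})=ch_me_m/2$ and $\mu^1(b_j)>\mu^1(a_j)$, so $b_j$ is optimal. For the third row, instance $-$ has $\mu(a_j)-\mu(b_j)=ch_me_m/2$.

Call an arm set *failed* in round $t$ if $\succ_t$ puts its bad arm on top. Let $G_t$ count the failed sets of classes $1,\dots,m$, and let $F_t$ count those of class $m+1$. Sets are counted once for each step that produces them.

**Lemma 6** *Every total order has $F_t+G_t\ge1$.*

**Proof.** The walk is closed and its consecutive points are distinct, so $a_{j-1}\succ_ta_j$ for some $j$. If $j$ has type below $m$, then $G_t\ge1$. If $j$ has type $m$ and $a_{j-1}\succ_tb_j$, then again $G_t\ge1$. In the remaining case $b_j\succ_ta_{j-1}\succ_ta_j$, so $F_t\ge1$. $\square$

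Let $\mathbb P_\pm$ be the laws of the whole interaction, including the agent's rankings of these finitely many arms. In both proofs below, the arm sets are generated by the same rule in the two instances. The instances then differ only in the first reward of a probe, whose means differ by $2c\eta$. If $H$ is the number of rounds in which a probe is played, the chain rule gives

$$\mathrm{KL}(\mathbb P_-\,\|\,\mathbb P_+)=2c^2\eta^2\,\mathbb E_-H\le\frac{\epsilon^2}{8N_m^2}\,\mathbb E_-H. \tag{9}$$

### D.2 PROOF OF THEOREM 4

Take $q=\min\{K,3\}$, $\epsilon=T^{-1/\kappa}$ and $N_k=\lceil n_k\rceil\le2n_k$. For $k\ge2$, (5) gives

$$\frac{h_k}{N_k}=\frac{N_{k-1}}{N_k^2}\ge\frac{n_{k-1}}{4n_k^2}=\frac\epsilon4,$$

and the bound $h_k/N_k\ge\epsilon/4$ also holds for $k=1$.

Before the game, draw the arm sets independently. For each round, choose one of the $m+1$ classes uniformly, and then a uniform step of the corresponding type. A set attached to a step of type $k$ is drawn with probability $1/((m+1)N_k)$, independently of $\succ_t$. Let $F=\sum_tF_t$ and $G=\sum_tG_t$. Since $r_t\ge0$ in every round, the table gives

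$$\mathbb E_+\widehat R(T)\ge\beta\,\mathbb E_+G,\qquad \mathbb E_-\widehat R(T)\ge\beta\,\mathbb E_-F,\qquad \beta=\frac{c\epsilon}{8(m+1)}. \tag{10}$$

We show that one of $\mathbb E_-F$ and $\mathbb E_+G$ is at least $T/8$. Suppose that $\mathbb E_-F<T/8$.

If $q=2$, we use the trivial bound $H\le T$. If $q=3$, both sets attached to a step $j$ of type $m$ contain $a_j$. The probe $b_j$ is then played only if $b_j\succ_ta_j$, that is, only if step $j$ is counted in $F_t$. Hence

$$\mathbb E_-H\le\frac{2\,\mathbb E_-F}{(m+1)N_m}\le\frac T{N_m}.$$

For both values of $q$, (9) and (5) now give

$$\mathrm{KL}(\mathbb P_-\,\|\,\mathbb P_+)\le\frac{T\epsilon^2}{8N_m^q}\le\frac{T\epsilon^\kappa}8=\frac18.$$

By Pinsker's inequality, the total variation distance is at most $1/4$. Markov's inequality gives $\mathbb P_-(F>T/2)\le1/4$, and so $\mathbb P_+(F\le T/2)\ge1/2$. Lemma 6 gives $F+G\ge T$, whence $\mathbb E_+G\ge T/4$.

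By (10), one of the two instances has expected regret at least

$$\frac{\beta T}8=\frac{T^{1-1/\kappa}}{128(m+1)^{3/2}}.$$

This is an average over sequences of arm sets drawn before the game, so the bound holds for some fixed sequence. $\square$

### D.3 PROOF OF THEOREM 5

Take the arm sets with $q=2$, and let $\epsilon=T^{-1/(2m)}$ and $N_k=\lceil\epsilon^{1-k}\rceil$. Then $h_k\ge\epsilon/2$ for all $k$.

The order $\succ_t$ of a deterministic algorithm is a function of the earlier rounds. The environment can therefore present the first failed set in a fixed enumeration, and such a set exists by Lemma 6. This rule does not depend on the instance, and the agent always plays the bad arm. Let $M$ be the number of rounds in which the presented set has class $m+1$. The table gives

$$\mathbb E_-\widehat R(T)\ge\frac{c\epsilon}4\,\mathbb E_-M,\qquad \mathbb E_+\widehat R(T)\ge\frac{c\epsilon}4\,(T-\mathbb E_+M).$$

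By (9), the divergence is at most $T\epsilon^{2m}/8=1/8$. Pinsker's inequality then gives $\mathbb E_+M-\mathbb E_-M\le T/4$. The two regrets therefore sum to at least $3c\epsilon T/16$, and the larger one is at least

$$\frac{3\epsilon T}{64\sqrt{m+1}}\ge\frac{T^{1-1/(2m)}}{22\sqrt{m+1}}.\qquad\square$$
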